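# A short proof of the convergence rate of a survival probability estimator in a pure-jump Lévy risk model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Guo and You estimated the survival probability of a pure-jump Lévy risk model from $n$ low-frequency observations by regularised Laplace inversion. Their main theorem states that the integrated squared error on bounded intervals is $O_P(1/\log n)$. We give a short proof under their assumptions: positive safety loading, a finite second moment, and a survival probability whose derivative is bounded by a polynomial. The inversion error is controlled by monotonicity and one application of Plancherel's theorem. The sampling error is controlled by counting the periods without claims, which is possible because the assumption on the derivative forces the Lévy measure to be finite. Under the same assumptions, one further integration by parts improves the rate to $O_P((\log n)^{-3})$.

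## Keywords

Survival probability; Regularised Laplace inversion; Mellin transform; Subordinator

## JEL classification

G22; C14

## 1. Introduction

An insurer with initial capital $u\ge 0$ and premium rate $c>0$ holds at time $t$ the surplus

$$X_t=u+ct-J_t. \tag{1.1}$$

The total claim amount $J$ is a driftless subordinator with Lévy measure $\nu$, so that

$$\mathbf E e^{-sJ_t}=e^{-t\psi(s)},\qquad \psi(s)=\int_0^\infty(1-e^{-sv})\,\nu(dv),\quad s>0. \tag{1.2}$$

We impose throughout the safety loading condition $\rho=c^{-1}\int_0^\infty v\,\nu(dv)<1$. The maximal loss $S=\sup_{t\ge0}(J_t-ct)$ is then almost surely finite, and the survival probability is its distribution function:

$$\Phi(u)=\mathbf P(S\le u).$$

Cai *et al.* (2018) assume that $\Phi$ has a derivative $g$ of polynomial growth, that is,

$$|g(u)|\le k(p+u^q),\quad u>0, \tag{1.3}$$

for some constants $k,p$ and some integer $q\ge0$.

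Estimation of $\Phi$ through its Laplace transform has been considered in several models. Mnatsakanov *et al.* (2008) applied the regularised inverse of Chauveau *et al.* (1994) to the classical risk model. Shimizu (2012) and Cai *et al.* (2016) used it for models with a Brownian perturbation. For the model (1.1), observed on a fixed time grid, Cai *et al.* (2018, Theorem 3.3) obtained the rate $1/\log n$ for the integrated squared error (ISE). Different estimators, based on Fourier or Bromwich inversion, are studied by Zhang & Yang (2014) and den Boer & Mandjes (2017).

The proof of Cai *et al.* (2018) imports from Chauveau *et al.* (1994) an operator norm bound and an approximation theorem for smooth functions. It also uses a weighted integral estimate for the derivative, a second-order expansion of the empirical Laplace exponent, the central limit theorem and the delta method.

We prove their theorem, for the same estimator and cut-off, without any of these. Two observations replace them.

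- The damped function $e^{-\theta u}\Phi(u)$ is the probability that a random interval contains $u$. Its Mellin transform is therefore the expectation of an elementary integral, and the inversion error can be bounded with no smoothness assumption.
- Under (1.3), a positive proportion of the observation periods contain no claim. This keeps the empirical Laplace transform away from zero on the whole half-line, so the sampling error reduces to the variances of two sample means.

Apart from basic measure theory and probability, we use only the Pollaczek–Khinchin formula on which the estimator is built, Euler's integral and reflection formula for $\Gamma$, and Plancherel's theorem.

Several ingredients are known. Mellin analysis of the Laplace transform is classical and underlies the construction of Chauveau *et al.* (1994); see also McWhirter & Pike (1978), Epstein & Schotland (2008) and Maréchal *et al.* (2023). Our tail bound is a form of the familiar decay of Fourier transforms of functions of bounded variation. Mellin cut-off for survival functions appears in Brenner Miguel & Phandoidaen (2021). The link between a finite slope at zero and a finite Lévy measure is a standard fact about scale functions (Kuznetsov *et al.*, 2012, section 3), and we prove the direction we need. Our sampling step follows the pattern of den Boer & Mandjes (2017, sections 3 and 4.1): restrict to a good event, use a Lipschitz bound for the logarithm, and integrate a pointwise moment bound. On the real axis, counting zero increments replaces their uniform deviation inequality.

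Section 2 recalls the estimator, section 3 states the results, and section 4 concludes. The proofs are collected in the Appendix.

## 2. Construction of the Estimator

### 2.1. Preliminaries: general notation

- $L_f(s)=\int_0^\infty e^{-su}f(u)\,du$ is the Laplace transform of $f$, and $M_f(z)=\int_0^\infty u^{z-1}f(u)\,du$ is its Mellin transform.
- $\|f\|_B$ and $\|f\|$ are the norms in $L^2(0,B)$ and $L^2(0,\infty)$.
- $Y_n=O_P(r_n)$ means that $Y_n/r_n$ is bounded in probability.
- The sampling step $h>0$ and the damping parameter $\theta>0$ are fixed. The letter $C$ denotes constants depending only on $c,h,\theta$ and $\nu$.

### 2.2. Estimator

The data are the independent, identically distributed increments $Z_i=J_{ih}-J_{(i-1)h}$, $1\le i\le n$. Put $\phi(s)=\mathbf Ee^{-sZ_1}$. The Pollaczek–Khinchin formula (see Huzak *et al.*, 2004) states that $\Phi(0)=1-\rho$ and

$$L_\Phi(s)=\frac{1-\rho}{D(s)},\qquad D(s)=s-\frac{\psi(s)}c=s+\frac{\log\phi(s)}{ch},\quad s>0. \tag{2.1}$$

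Replacing expectations by sample means gives

$$\tilde\rho_n=\frac1{chn}\sum_{i=1}^nZ_i,\qquad \tilde\phi_n(s)=\frac1n\sum_{i=1}^ne^{-sZ_i},$$

$$\tilde L_n(s)=\frac{1-\tilde\rho_n}{\tilde D_n(s)},\qquad \tilde D_n(s)=s+\frac{\log\tilde\phi_n(s)}{ch}. \tag{2.2}$$

If $\tilde\rho_n\ge1$, the denominator may vanish, and we set $\tilde L_n=0$. The probability of this event tends to zero, so the convention does not affect the asymptotic results. Jensen's inequality, applied to the true and to the empirical distribution, gives

$$D(s)\ge(1-\rho)s,\qquad \tilde D_n(s)\ge(1-\tilde\rho_n)s,\qquad\text{and hence}\qquad 0\le\tilde L_n(s)\le \frac1s. \tag{2.3}$$

**Definition 2.1** (Chauveau *et al.*, 1994) For $m\ge1$, let $a_m>0$ solve $\cosh(\pi a_m)=\pi m$. The regularised inverse of a function $G$ is

$$L_m^{-1}G(u)=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\Psi_m(y)\,y^{-1/2}e^{-usy}G(s)\,ds\,dy,\quad u>0, \tag{2.4}$$

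where $\Psi_m(y)=\int_0^{a_m}\cosh(\pi x)\cos(x\log y)\,dx$.

The function $\Phi_\theta(u)=e^{-\theta u}\Phi(u)$ has Laplace transform $L_\Phi(\cdot+\theta)$. Accordingly, the estimator of Cai *et al.* (2018) is

$$\tilde\Phi_{m(n)}(u)=e^{\theta u}\,L_{m(n)}^{-1}\big[\tilde L_n(\cdot+\theta)\big](u),\quad u>0,\qquad m(n)=\sqrt{\frac n{\log n}},\quad n\ge2. \tag{2.5}$$

Its value $1-\tilde\rho_n$ at $u=0$ plays no part in the ISE.

Condition (1.3) enters our argument only through the following fact.

**Proposition 2.2** If $\rho<1$ and (1.3) holds, then $\lambda=\nu(0,\infty)$ is finite.

## 3. Asymptotic Properties of the Estimator

We measure the error of the estimated transform by

$$\delta_n=\int_0^\infty\big|\tilde L_n(s+\theta)-L_\Phi(s+\theta)\big|\,\frac{ds}{\sqrt s},$$

which is finite by (2.3).

**Theorem 3.1** If $\rho<1$, $\int_0^\infty v^2\nu(dv)<\infty$ and $\nu$ is finite, then $\delta_n=O_P(n^{-1/2})$.

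**Remark 3.2** The corresponding step in Cai *et al.* (2018), their (A.13), is inferred from a central limit theorem at fixed $s$, which does not by itself control an integral over all $s$. Their limiting variance equals

$$h^{-2}\Big(\exp\Big\{h\int_0^\infty(1-e^{-sv})^2\nu(dv)\Big\}-1\Big),$$

and it is bounded in $s$ exactly when $\nu$ is finite. Proposition 2.2 and Theorem 3.1 supply the missing control.

The main result is Theorem 3.3 of Cai *et al.* (2018).

**Theorem 3.3** Assume that $\rho<1$, that $\int_0^\infty v^2\nu(dv)<\infty$, and that $\Phi$ has a derivative of polynomial growth (1.3). Then, for all fixed $h,\theta,B>0$, the estimator (2.5) satisfies

$$\|\tilde\Phi_{m(n)}-\Phi\|_B^2=O_P\big((\log n)^{-1}\big),\quad n\to\infty.$$

**Remark 3.4** The proof applies to every finite $\nu$ with $\rho<1$ and a finite second moment, whether or not $\Phi$ is differentiable. Subordinators of infinite activity are excluded by the original hypothesis itself, as Proposition 2.2 shows. A negative exponent in (1.3) would allow $g$ to be unbounded at the origin. That is not a polynomial bound, and we make no claim in that case.

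The same calculation gives a sharper rate, which is not needed for Theorem 3.3.

**Corollary 3.5** Under the assumptions of Theorem 3.1, and in particular under those of Theorem 3.3, we have $\|\tilde\Phi_{m(n)}-\Phi\|_B^2=O_P((\log n)^{-3})$ for every $B>0$.

## 4. Conclusions

The rate $1/\log n$ follows from a deterministic inequality valid for every distribution function on $[0,\infty)$, together with an elementary bound on $\delta_n$. The polynomial growth condition serves only to guarantee periods without claims. Since the estimator is unchanged, we refer to Cai *et al.* (2018, section 4) for simulations.

## Appendix

**Proof of Proposition 2.2:** By (1.3), $g$ is bounded on $(0,1]$. As $\Phi$ is right-continuous and at most $1$, the mean value theorem gives a constant $K$ with $\Phi(u)\le1-\rho+Ku$ for all $u\ge0$. Taking Laplace transforms and using (2.1), we get

$$1-\rho+\frac Ks\ \ge\ sL_\Phi(s)=\frac{1-\rho}{1-\psi(s)/(cs)}\ \ge\ (1-\rho)\Big(1+\frac{\psi(s)}{cs}\Big).$$

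Thus $\psi(s)\le cK/(1-\rho)$. Letting $s\to\infty$ in (1.2) gives $\lambda<\infty$. ∎

**Proof of Theorem 3.1:** Since $\nu$ is finite, $\alpha=\mathbf P(Z_1=0)=e^{-\lambda h}$ is positive. Let $A_n$ be the event that $\tilde\rho_n<1$ and at least $\alpha n/2$ of the increments are zero. By the law of large numbers, $\mathbf P(A_n)\to1$.

On $A_n$, both $\phi(s)$ and $\tilde\phi_n(s)$ are at least $\alpha/2$ for every $s>0$. The logarithm is Lipschitz on $[\alpha/2,1]$, so $|\tilde D_n-D|\le C|\tilde\phi_n-\phi|$. Also, by (2.1) and (2.2),

$$(\tilde L_n-L_\Phi)\,D=(\rho-\tilde\rho_n)+\tilde L_n\,(D-\tilde D_n).$$

Together with (2.3), this shows that on $A_n$, for all $s\ge\theta$,

$$|\tilde L_n(s)-L_\Phi(s)|\le\frac Cs\Big(|\tilde\rho_n-\rho|+|\tilde\phi_n(s)-\phi(s)|\Big). \tag{A.1}$$

The sample means $\tilde\rho_n$ and $\tilde\phi_n(s)$ are unbiased. Their variances are $(c^2hn)^{-1}\int_0^\infty v^2\nu(dv)$ and at most $1/n$, respectively. Hence the bracket in (A.1) has expectation at most $C/\sqrt n$, uniformly in $s$, and Tonelli's theorem gives

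$$\mathbf E[\delta_n\mathbf 1_{A_n}]\le\frac C{\sqrt n}\int_0^\infty\frac{ds}{(s+\theta)\sqrt s}=O(n^{-1/2}).$$

Markov's inequality and $\mathbf P(A_n)\to1$ complete the proof. ∎

All that we need about $L_m^{-1}$ is contained in the next lemma.

**Lemma A.1** Let $S\ge0$ be any random variable and put $f(u)=e^{-\theta u}\mathbf P(S\le u)$. Let $G$ be a measurable function with $\delta=\int_0^\infty|G(s)-L_f(s)|\,s^{-1/2}ds<\infty$. Then, for $m\ge1$,

$$\|L_m^{-1}G-f\|^2\le\frac{m\delta^2}{\pi^2}+\frac1{\theta a_m}. \tag{A.2}$$

**Proof:** Write $a=a_m$ and $z=\frac12+ix$ with $x$ real, so that $\bar z=1-z$. Euler's integral and the reflection formula read

$$\int_0^\infty y^{z-1}e^{-ry}dy=\Gamma(z)\,r^{-z}\quad(r>0),\qquad \Gamma(z)\Gamma(\bar z)=\frac\pi{\cosh\pi x}.$$

Substitute $\Psi_m(y)y^{-1/2}=\frac12\int_{-a}^a\cosh(\pi x)\,y^{z-1}dx$ into (2.4), and integrate first in $y$ and then in $s$. This gives

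$$L_m^{-1}G(u)=\frac1{2\pi^2}\int_{-a}^a\cosh(\pi x)\,\Gamma(z)\,M_G(\bar z)\,u^{-z}dx=\frac1{2\pi}\int_{-a}^a\frac{M_G(\bar z)}{\Gamma(\bar z)}\,u^{-z}dx. \tag{A.3}$$

Fubini's theorem applies because $\int_0^\infty|G(s)|s^{-1/2}ds<\infty$, which follows from $\delta<\infty$ and $0\le L_f(s)\le1/(s+\theta)$. Euler's integral also gives $M_{L_f}(\bar z)=\Gamma(\bar z)M_f(z)$.

Now put $u=e^t$. Then $M_f(z)=\int_{\mathbb R}e^{ixt}e^{t/2}f(e^t)\,dt$ is a Fourier transform, and (A.3) exhibits $e^{t/2}L_m^{-1}G(e^t)$ as the inverse Fourier transform of $\mathbf 1_{\{|x|\le a\}}M_G(\bar z)/\Gamma(\bar z)$. By Plancherel's theorem,

$$2\pi\|L_m^{-1}G-f\|^2=\int_{|x|\le a}\big|M_{G-L_f}(\bar z)\big|^2\,\frac{\cosh\pi x}\pi\,dx+\int_{|x|>a}|M_f(z)|^2dx. \tag{A.4}$$

Since $|M_{G-L_f}(\bar z)|\le\delta$, the first integral is at most $2\delta^2\sinh(\pi a)/\pi^2\le2m\delta^2/\pi$.

For the second, let $T$ be exponential with rate $\theta$ and independent of $S$. Then $f(u)=\mathbf P(S\le u<T)$, so

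$$M_f(z)=\mathbf E\Big[\frac{T^z-S^z}z\,\mathbf 1_{\{S<T\}}\Big],\qquad |M_f(z)|\le\frac{2\,\mathbf E\sqrt T}{|x|}=\frac{\sqrt{\pi/\theta}}{|x|}. \tag{A.5}$$

The second integral is therefore at most $2\pi/(\theta a)$, and (A.2) follows. ∎

**Proof of Theorem 3.3:** Apply Lemma A.1 with $f=\Phi_\theta$ and $G=\tilde L_n(\cdot+\theta)$. Since $a_m\ge\pi^{-1}\log m$, we obtain

$$\|\tilde\Phi_{m(n)}-\Phi\|_B^2\le e^{2\theta B}\Big(\frac{m(n)\,\delta_n^2}{\pi^2}+\frac\pi{\theta\log m(n)}\Big).$$

By Proposition 2.2 and Theorem 3.1, $m(n)\delta_n^2=O_P((n\log n)^{-1/2})$. As $\log m(n)\sim\frac12\log n$, the right-hand side is $O_P((\log n)^{-1})$. ∎

**Proof of Corollary 3.5:** Let $H$ be the distribution function of $S$ plus an independent claim with law $\nu/\lambda$; if $\lambda=0$, take $H=\Phi$. Formula (2.1) is the Laplace transform of the classical equation

$$\Phi(u)=1-\rho+\frac\lambda c\int_0^u\big(\Phi(v)-H(v)\big)\,dv.$$

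Hence $f=\Phi_\theta$ is absolutely continuous, and $f'$ is almost everywhere a linear combination of $e^{-\theta u}\Phi(u)$ and $e^{-\theta u}H(u)$. The computation in (A.5) applies to each of these two functions with $z+1$ in place of $z$ and $\mathbf ET^{3/2}$ in place of $\mathbf E\sqrt T$. It gives $|M_{f'}(z+1)|\le C/|x|$.

Integration by parts then yields $|M_f(z)|=|M_{f'}(z+1)|/|z|\le C/x^2$. The last integral in (A.4) is thus at most $C/a_{m(n)}^3=O((\log n)^{-3})$, while the first is still $O_P((n\log n)^{-1/2})$. ∎
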